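# Decomposing a Graph into Subgraphs of Bounded Spectral Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum spectral subgraph problem discards edges of a graph until its spectral radius is at most $\lambda$. We ask instead how many subgraphs of spectral radius at most $\lambda$ are needed to hold all the edges. We prove that, for every simple graph $G$ and every $\lambda\ge1$, the number $\lceil \lambda_1(G)^2/\lfloor\lambda^2\rfloor\rceil$ is enough. Every star attains this bound. A deterministic polynomial-time algorithm finds a decomposition with at most one part more than the bound. We also prove a spectral analogue of Lovász's decomposition theorem: if $t_1,\dots,t_k\ge 1$ are real numbers with $\sum_i(t_i-1)\ge\lambda_1(G)^2-1$, then $G$ decomposes into subgraphs $G_i$ with $\lambda_1(G_i)^2\le t_i$.

**Keywords:** Spectral graph theory · Edge decomposition · Edge coloring · Local search · Greedy algorithm

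## 1 Introduction

In standard epidemic models, an infection on a network dies out quickly when the spectral radius $\lambda_1$ of the adjacency matrix is below a threshold. Motivated by this, Bazgan, Beaujean and Gourdin [1] introduced the maximum spectral subgraph problem (MSSP): given $G$ and $\lambda$, keep as many edges as possible subject to $\lambda_1\le\lambda$.

An operator who cannot give up any link may prefer to distribute the links among isolated slices of the network, each of which respects the threshold. This leads to the following problem, which we have not found in the literature. A *decomposition* of a graph is a family of spanning subgraphs, possibly without edges, whose edge sets partition its edge set.

**Definition 1.** Minimum spectral decomposition problem

*Input:* a simple undirected graph $G=(V,E)$ and $\lambda\ge1$.

*Output:* a decomposition $G_1,\dots,G_k$ of $G$ with $\lambda_1(G_i)\le\lambda$ for all $i$ and $k$ minimum.

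We denote the optimum by $\chi_\lambda(G)$, so that $\chi_1$ is the chromatic index. Our question is how large $\chi_\lambda(G)$ can be for a given value of $\lambda_1(G)$. Stars serve in [1] as a first test case for a rounding algorithm. We show that, for decompositions, they are the worst case.

### 1.1 Related Work

Vizing's theorem [9] decomposes a graph of maximum degree $\Delta$ into $\Delta+1$ matchings. It implies $\chi_1(G)\le\lceil\lambda_1(G)^2\rceil$, which answers our question for $\lambda<\sqrt2$. Grouping the matchings gives $\chi_\lambda(G)\le\lceil(\Delta+1)/\lfloor\lambda\rfloor\rceil$. Since $\Delta$ can equal $\lambda_1(G)^2$, the resulting bound in terms of $\lambda_1(G)$ is too large by a factor of order $\lambda$.

Lovász [5] proved that if nonnegative integers $d_i$ satisfy $\sum_i(d_i+1)\ge\Delta+1$, then the nodes can be partitioned into classes inducing maximum degrees at most $d_i$. We adapt his potential argument in Sect. 3.

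Matrix discrepancy gives another way to split a graph. For $\Delta\ge3$, the signing algorithm of Jadbabaie, Saberi and Sra [3] yields two parts of spectral radius at most $\lambda_1(G)/2+\sqrt{2(\Delta-1)}$. This is better than our bounds when $\Delta$ is much smaller than $\lambda_1(G)^2$, but it gives no reduction when $\Delta$ is close to $\lambda_1(G)^2$.

For a single subgraph, Stevanović [8] bounds the matching number from below in terms of $|E|$ and $\lambda_1(G)$. For $\log n\le\lambda<\lambda_1(G)$, where $n=|V|$, the rounding of [1] keeps $\Omega\big(\lambda^2|E|/(\lambda_1(G)^2\log n)\big)$ edges in expectation, because the constant vector $\lambda^2/\lambda_1(G)^2$ is feasible for the relaxation used there.

Our main result loses no constant factor and no additive term.

**Theorem 1.** *(Stars are extremal) For every graph $G$ and every $\lambda\ge1$,*
$$\chi_\lambda(G)\le\left\lceil\frac{\lambda_1(G)^2}{\lfloor\lambda^2\rfloor}\right\rceil ,$$
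*with equality for every star. Given $G$ and $\lfloor\lambda^2\rfloor$, a feasible decomposition with at most one part more than this bound can be computed in deterministic polynomial time.*

In particular, for every $k\ge1$, every graph decomposes into $k$ parts with $\lambda_1(G_i)^2\le\lceil\lambda_1(G)^2/k\rceil$.

Section 2 introduces the edge weights used throughout. Section 3 proves the decomposition theorem for real thresholds. Section 4 extracts one part greedily, and Sect. 5 splits a graph exactly in two. Section 6 combines these two steps and derives consequences for MSSP. Section 7 lists open questions.

## 2 Preliminaries

All graphs are finite and simple. We bound spectral radii with a rescaled form of the subnormal labelings of Lu and Man [6].

**Lemma 1.** [6] *(Labelings) Suppose that every edge $e=uv$ of $H$ carries positive labels $c_u(e),c_v(e)$ with $c_u(e)c_v(e)\ge a>0$. If the labels at each node sum to at most $M$, then $\lambda_1(H)\le M/\sqrt a$. In particular, $M=a$ gives $\lambda_1(H)^2\le a$.*

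*Proof.* For any vector $y$, sum $2\sqrt a\,y_uy_v\le c_u(e)y_u^2+c_v(e)y_v^2$ over the edges. □

### 2.1 Weights and Loads

Let $A$ be the adjacency matrix of $G$, and let $S\ge1$ satisfy $S\ge\lambda_1(G)^2$. There is a positive vector $x$ with $Ax\le\sqrt S\,x$. On a component of spectral radius $\sqrt S$, take a Perron vector. On any other component, solve $(\sqrt S I-A)x=\mathbf 1$. When $S$ is an integer, both are exact linear algebra over $\mathbb Q(\sqrt S)$ and take polynomial time.

The *weight* of an edge $e=uv$ at $v$ is $w_v(e)=\sqrt S\,x_u/x_v$. Whenever an edge is written $e=uv$, we abbreviate
$$\alpha=w_u(e),\qquad\beta=w_v(e).$$
The following properties are immediate:
$$\sum_{e\ni v}w_v(e)\le S,\qquad \alpha\beta=S,\qquad 1\le\alpha,\beta\le S,\qquad x_u^2\alpha=x_v^2\beta. \tag{1}$$
The *load* of $v$ in a subgraph $H$ is $T_v=\sum_{e\in H,\,e\ni v}w_v(e)$.

**Lemma 2.** *(Load test) If $t>0$ and $T_uT_v\le tS$ for every edge $uv$ of $H$, then $\lambda_1(H)^2\le t$.*

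*Proof.* Apply Lemma 1 with $c_v(e)=t\,w_v(e)/T_v$. □

### 2.2 Star Graphs and Computational Complexity

A subgraph of the star $K_{1,s}$ with $j$ edges has spectral radius $\sqrt j$. Hence $\chi_\lambda(K_{1,s})=\lceil s/\lfloor\lambda^2\rfloor\rceil$, which is the equality case in Theorem 1.

Computing $\chi_\lambda$ is NP-hard for $\lambda=1$ [2]. It is also NP-hard for $\lambda=\sqrt2$, where the condition is that every component of every part has at most two edges [4].

## 3 Decomposition with Real Thresholds

We first show that the quantity $\lambda_1^2-1$ can be shared among the parts in any prescribed proportions.

**Theorem 2.** *(Spectral Lovász theorem) Let $t_1,\dots,t_k\ge1$ be real numbers with $\sum_i(t_i-1)\ge\lambda_1(G)^2-1$. Then $G$ has a decomposition with $\lambda_1(G_i)^2\le t_i$ for all $i$.*

*Proof.* Put $S=1+\sum_i(t_i-1)$. If $S=1$, then $G$ is a matching and there is nothing to prove. Otherwise let $p_i=(t_i-1)/(S-1)$. We leave the parts with $p_i=0$ empty and ignore them. Choose a decomposition minimizing
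$$\sum_i\frac1{p_i}\sum_{uvu'}x_ux_{u'},$$
where the inner sum is over the two-edge paths of $G_i$.

Fix an edge $e=uv$ of $G_i$. Let $r_u^j,r_v^j$ be the loads of $u,v$ in $G_j-e$. If $e$ is placed in $G_j$, the paths containing it contribute $x_ux_v(r_u^j+r_v^j)/(p_j\sqrt S)$. By minimality, $(r_u^j+r_v^j)/p_j$ is smallest for $j=i$.

Write $r_u=r_u^i$, $r_v=r_v^i$, $X=S-\alpha$ and $Y=S-\beta$. Averaging over $j$ with coefficients $p_j$ gives
$$r_u+r_v\le p_i\sum_j(r_u^j+r_v^j)\le p_i(X+Y). \tag{2}$$
We have $r_u\le X$ and $r_v\le Y$, and $X+Y>0$ because $S>1$. The loads in $G_i$ are $T_u=\alpha+r_u$ and $T_v=\beta+r_v$. Expanding with $S^2-S=\alpha Y+\beta X+XY$ gives
$$(S^2-S)(r_u+r_v)-(X+Y)(T_uT_v-S)=Yr_u(Y-r_v)+Xr_v(X-r_u)\ge0 .$$
Together with (2), this yields $T_uT_v\le S+p_i(S^2-S)=t_iS$. Lemma 2 completes the proof. □

The conclusion cannot be made strict. If the $t_i$ are integers with $\sum_i(t_i-1)=s-1$, every decomposition of $K_{1,s}$ has a part $G_i$ with at least $t_i$ edges.

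To obtain $k$ parts with $\lambda_1(G_i)^2\le a$, Theorem 2 requires $\lambda_1(G)^2\le ka-(k-1)$. The next two sections remove the loss of $k-1$ when $a$ is an integer.

## 4 Greedy Extraction

We scan the edges by decreasing $x_ux_v$, a score also used in heuristics for link removal [10].

**Algorithm 1.** GREEDY EXTRACTION

> **Input:** $G$, a positive integer $a$, and $S\ge\lambda_1(G)^2$.
>
> Compute $x$ and the weights. Start with $H$ empty.
>
> For each edge $uv$, in nonincreasing order of $x_ux_v$, add $uv$ to $H$ if the current loads of $u$ and $v$ in $H$ are both less than $a$.
>
> **return** $H$

**Theorem 3.** *(Extraction) Suppose that $S\ge3a$, or that $a\le2$ and $S\ge2a$. Then Algorithm 1 returns $H$ with*
$$\lambda_1(H)^2\le a\qquad\text{and}\qquad\lambda_1(G-E(H))^2\le S-a .$$

*Proof.* A rejected edge has an end whose load in $H$ is at least $a$. In $G-E(H)$ that end has load at most $S-a$, and the other end has load at most $S$. Lemma 2 gives the second inequality.

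From now on, degrees and loads refer to the final graph $H$. The last edge inserted at a node $v$ has the least weight at $v$ among the edges of $H$. Hence
$$T_v-w_v(e)<a\qquad\text{for every edge $e$ of $H$ at $v$.} \tag{3}$$
Since weights are at least 1, all degrees are at most $a$.

Call an edge of $H$ *inner* if both ends have degree at least two, and *pendant* otherwise. By (3), an inner edge has $\alpha,\beta<a$, so $S<a^2$. If $a\le3$, our hypothesis excludes this. Then $H$ is a union of disjoint stars with at most $a$ edges each, and we are done.

Assume $a\ge4$. Then $S\ge3a$, so both weights of an inner edge lie in $(3,a)$. We construct labels for Lemma 1. A pendant edge gets label $a$ at an end of degree one and label $1$ at any other end. This settles all nodes without inner edges.

Let $v$ have $\ell$ pendant edges, and inner edges of total weight $W>0$. If $\ell\ge1$, then (3) gives $3<W<a-\ell+1$. Therefore
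$$a-\ell\ge3\qquad\text{and}\qquad W<\tfrac43(a-\ell). \tag{4}$$

*Case $a\in\{4,5\}$.* Give every inner edge the label $a/2$ at both ends. The product is at least $a$. By (3), a node with two inner edges has no third edge, so its labels sum to $a$. By (4), the labels at a node with one inner edge sum to at most $a-3+a/2\le a$.

*Case $a\ge6$.* Put $\theta_v=W/(a-\ell)$, and give each inner edge at $v$ the label $w_v(e)/\theta_v$. The labels at $v$ sum to $a$. It remains to show that $\theta_u\theta_v\le S/a$ on inner edges.

If $v$ has a pendant edge, then $\theta_v<4/3$. Otherwise (3) gives $\theta_v<1+\beta/a<2$. So if at least one end has a pendant edge, then $\theta_u\theta_v<8/3<S/a$. If neither end has one, we use $(a-\alpha)(a-\beta)>0$ to obtain
$$\theta_u\theta_v<\Big(1+\frac\alpha a\Big)\Big(1+\frac\beta a\Big)<2+\frac{2S}{a^2}\le\frac{2S}{3a}+\frac{S}{3a}=\frac Sa .\qquad\square$$

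## 5 Exact Halving

Theorem 3 does not cover $S=2a$ for $a\ge3$. This case needs a different argument.

**Theorem 4.** *(Halving) If $a$ is a positive integer and $\lambda_1(G)^2\le2a$, then $G$ decomposes into two subgraphs of spectral radius at most $\sqrt a$.*

By Theorem 3, we may assume $a\ge3$. We may also assume that $G$ is connected and has at least three nodes. Set $S=2a$. For each node $u$ of degree one, with neighbor $v$, lower $x_u$ to $x_v/\sqrt S$. This preserves $Ax\le\sqrt S\,x$ and makes $w_v(uv)=1$.

We first color some stars, and then color the remaining edges by minimizing a potential. The load test will fail only on edges at certain *critical* nodes, where we adjust the labels.

### 5.1 The Coloring

Call a star subgraph *full* if it has exactly $a$ edges, each of weight at most 2 at the center. Every node of a full star has load at least $a$ in that star.

Take a maximal family of node-disjoint full stars, and let $U$ be the set of their nodes. Color their edges red, and color all other edges meeting $U$ blue. These edges are *fixed*, and the edges of $G-U$ are *free*.

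A node of $U$ has blue load at most $S-a=a$. Hence a fixed edge has weight at least 2 at an end outside $U$. For $v\notin U$, let $Z_v$ be the total weight at $v$ of its fixed edges, so that $Z_v=0$ or $Z_v\ge2$.

Call $u\notin U$ a *stub* if $Z_u>0$, the node $u$ has exactly one free edge $e=uv$, and $\beta=w_v(e)<2$. Put $z_u=\beta$ for such a stub, and $z_u=Z_u$ for every other node outside $U$. Always $z_u\le Z_u$. No free edge joins two stubs, since $\alpha\beta=S>4$.

Encode the color of a free edge by $\sigma(e)=1$ for red and $\sigma(e)=-1$ for blue. Choose $\sigma$ to minimize
$$\Phi=\sum_{v\notin U}x_v^2D_v^2,\qquad\text{where}\quad D_v=\sum_{e\ni v,\ e\text{ free}}\sigma(e)w_v(e)-z_v .$$
If $v$ is not a stub, $D_v$ is its red load minus its blue load.

Let $H$ be either the graph of all blue edges or the graph of free red edges, and let $T_v$ denote loads in $H$. The chosen full stars are components of the red graph and have spectral radius $\sqrt a$. So it suffices to prove $\lambda_1(H)^2\le a$.

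For a free edge $e=uv$, put $g_v(e)=\sigma(e)D_v-\beta$. Switching the color of $e$ changes the term of $v$ in $\Phi$ by
$$-4x_v^2\beta\,g_v(e)=-4x_u^2\alpha\,g_v(e). \tag{5}$$
Thus minimality gives $g_u(e)+g_v(e)\le0$. From (1) we also have
$$g_v(e)\ge\beta-S, \tag{6}$$
$$g_v(e)\ge2T_v-S-\beta\qquad\text{if $e\in H$ and $v$ is not a stub.} \tag{7}$$

Call an edge of $H$ *ordinary* if it is free and neither end is a stub. By (7), an ordinary edge satisfies
$$T_u+T_v\le S+\frac{\alpha+\beta}2 . \tag{8}$$

**Lemma 3.** *An edge $e=uv$ of $H$ that is not ordinary satisfies $T_uT_v\le aS$. If moreover $T_v>a$ and $v$ is not a stub, then $T_u/\alpha\le\max(1,\beta/2)$.*

*Proof.* If $e$ is fixed, it is blue and has an end in $U$, whose load is at most $a$. This gives the first claim. If $T_v>a$, that end is $u$, and $T_u/\alpha\le a/\alpha=\beta/2$.

Otherwise $e$ is free and exactly one end is a stub, say $u$. Then $g_u(e)=-\sigma(e)\beta$, so (7) gives $2T_v\le S+\beta+\sigma(e)\beta$.

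If $e$ is blue, then $T_v\le a$. The first claim follows and the second is vacuous. If $e$ is red, then $T_v\le a+\beta$ and $T_u=\alpha\le S-2$. Hence $T_u/\alpha=1$ and $T_uT_v\le a\alpha+S\le aS$. □

### 5.2 Critical Nodes

Call $v$ *critical* if $T_v>a\,w_v(e)$ for some edge $e$ of $H$ at $v$.

**Lemma 4.** *An edge of $H$ with no critical end satisfies $T_uT_v\le aS$.*

*Proof.* By Lemma 3 we may assume that the edge is ordinary. Name its ends so that $\alpha\ge\sqrt S$. If $u$ has degree one in $H$, then $T_uT_v=\alpha T_v\le a\alpha\beta=aS$.

Otherwise $u$ has a second edge in $H$, whose weight at $u$ is at least $T_u/a$. Thus $\alpha\le(1-1/a)T_u$. The function $t+S/t$ increases for $t\ge\sqrt S$, so we may replace $\alpha$ by this upper bound in (8), with $\beta=S/\alpha$. Multiplying by $T_u$ gives
$$T_uT_v\le 2aT_u-\frac{a+1}{2a}T_u^2+\frac{a^2}{a-1}\le\frac{2a^3}{a+1}+\frac{a^2}{a-1}\le2a^2=aS .$$
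The last inequality is equivalent to $a\ge3$. □

**Lemma 5.** *A critical node $v$ is not a stub and satisfies $a<T_v\le a+\frac12$. Its degree $d$ in $H$ satisfies $2\le d\le a-1$.*

*Proof.* Let $e=uv$ be an edge of $H$ with $T_v>a\beta$. Then $T_v>a$, and $\beta<2$ because $T_v\le S$. Also $T_uT_v\ge\alpha T_v>aS$, so $e$ is ordinary by Lemma 3. In particular, $u$ and $v$ lie outside $U$ and are not stubs.

Suppose that $u$ has $j\ge1$ further free edges $uu_1,\dots,uu_j$, of weights $s_1,\dots,s_j$ at $u$. Switch the colors of all free edges at $u$ simultaneously. The nodes $v,u_1,\dots,u_j$ are distinct. After division by $4x_u^2$, the terms of $\Phi$ change as follows.

- At $v$, by (5) and (7), the change is at most $\alpha S+S-2\alpha T_v$.
- At $u_i$, by (5) and (6), it is at most $s_i(S-S/s_i)=S(s_i-1)$.
- At $u$, write $D_u=F-Z_u$. The new value is $-F-Z_u$, so the change is $FZ_u\le SZ_u$.

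Minimality of $\Phi$ now gives
$$2\alpha T_v\le S\Big(\alpha+\sum_is_i+Z_u\Big)+S(1-j)\le S^2 .$$
This means $T_v\le a\beta$, a contradiction.

So $e$ is the only free edge at $u$. Since $\beta<2$ and $u$ is not a stub, $Z_u=0$. Thus $u$ has degree one in $G$, so $\beta=1$ and $T_u=\alpha=S$. Inequality (8) gives $T_v\le a+\frac12$.

Since $T_v>\beta$, we have $d\ge2$. Since weights are at least 1, we have $d\le a$. If $d=a$, every edge of $H$ at $v$ has weight at most $3/2$ at $v$, and is therefore free. These edges form a full star in $G-U$, contradicting the maximality of our family. □

### 5.3 Proof of Theorem 4

For an edge $e=uv$ of $H$, define
$$c_v(e)=\begin{cases}a\beta/T_v&\text{if $v$ is not critical,}\\ T_u/\alpha&\text{if $v$ is critical and $u$ is not,}\\ \beta/\sqrt2&\text{if both are critical.}\end{cases}$$
The product of the two labels is at least $a$. This follows from Lemma 4 when neither end is critical, and the product equals $a$ otherwise. At a noncritical node the labels sum to at most $a$.

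Let $v$ be critical, and write $T_v=a+h$ with $0<h\le\frac12$. Define
$$N(\beta)=\frac{\beta+1}2+\frac{\beta(\beta-2h)}{4a},\qquad f(\beta)=\max\Big(N(\beta),\frac\beta{\sqrt2}\Big).$$
For an ordinary edge at $v$, inequality (8) says exactly that $T_u/\alpha\le N(\beta)$. The other edges at $v$ satisfy the same bound by Lemma 3, since $N(\beta)\ge(\beta+1)/2$ for $\beta\ge1$. Hence $c_v(e)\le f(\beta)$ in all cases.

Let $d$ be the degree of $v$ in $H$, and put $m=a-d+1$. Lemma 5 gives $2\le m\le a-1$. The $d$ weights at $v$ are at least 1 and sum to $a+h$. Since $f$ is convex and $f(1)=N(1)$,
$$\sum_{e}c_v(e)\le(d-1)f(1)+f(m+h)=a+\varepsilon,$$
where
$$\varepsilon=\frac{(a-m)(1-2h)}{4a}+f(m+h)-m .$$

If $f(m+h)=(m+h)/\sqrt2$, then
$$\varepsilon\le\frac{1-2h}4+\frac{m+h}{\sqrt2}-m\le\frac{m+1/2}{\sqrt2}-m<0 .$$
Otherwise $f(m+h)=N(m+h)$, and
$$4a\varepsilon=m^2-m+2mh-h^2-a(2m-3)\le m^2-\tfrac14-a(2m-3).$$
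For $m\ge3$ the right side is negative, because $a\ge m+1$. For $m=2$ it equals $15/4-a$. So if $a\ge4$, the labels at every node sum to at most $a$, and Lemma 1 gives $\lambda_1(H)^2\le a$.

If $a=3$, we have $\varepsilon\le1/16$, and Lemma 1 gives $\lambda_1(H)^2\le(49/16)^2/3<3.13$. We finish with a small part of Smith's classification [7]. The graph $H$ contains none of the following:

- a cycle or $K_{1,4}$, for which $\lambda_1^2=4$;
- the path on six nodes, for which $\lambda_1^2=4\cos^2(\pi/7)>3.24$;
- $K_{1,3}$ with one edge subdivided, for which $\lambda_1^2=2+\sqrt2$.

So every component of $H$ is $K_{1,3}$ or a path on at most five nodes. Hence $\lambda_1(H)^2\le3$. □

## 6 Spectral Decompositions in General Graphs

### 6.1 Proof of Theorem 1

Let $a=\lfloor\lambda^2\rfloor$ and $k=\lceil\lambda_1(G)^2/a\rceil$. The case $k\le1$ is trivial. Otherwise apply Theorem 3 successively with $S=ka,(k-1)a,\dots,3a$. This extracts $k-2$ feasible parts and leaves a graph with $\lambda_1^2\le2a$. Theorem 4 splits that graph into two more feasible parts. Equality for stars was shown in Sect. 2.2.

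For the algorithm, $k$ is found by testing whether $kaI-A^2$ is positive semidefinite. Each extraction takes polynomial time, so only the last step must be replaced. If $a\le2$, one more extraction with $S=2a$ finishes the decomposition with $k$ parts.

If $a\ge3$, run Algorithm 1 with parameters $\lfloor2a/3\rfloor$ and $S=2a$. The remainder has $\lambda_1^2\le a+\lceil a/3\rceil$. Run the algorithm again with parameters $\lceil a/3\rceil$ and $S=a+\lceil a/3\rceil$. Theorem 3 applies because $a\ge2\lceil a/3\rceil$. The final remainder has $\lambda_1^2\le a$, and we have used $k+1$ parts. □

### 6.2 Consequences

Taking the largest part gives a lower bound for MSSP that does not depend on the number of nodes.

**Corollary 1.** *(Lower bound for MSSP) Let $G$ have at least one edge, let $\lambda\ge1$, and put $k=\lceil\lambda_1(G)^2/\lfloor\lambda^2\rfloor\rceil$. Then $G$ has a subgraph of spectral radius at most $\lambda$ with at least $|E|/k$ edges. One with at least $|E|/(k+1)$ edges can be found in deterministic polynomial time.*

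The first bound is attained by every star whose number of edges is a multiple of $\lfloor\lambda^2\rfloor$. Both statements also hold with nonnegative edge profits in place of the number of edges.

For unequal integer thresholds we lose one unit in total, however many parts there are.

**Corollary 2.** *(Unequal thresholds) If positive integers $a_1,\dots,a_k$ satisfy $\sum_ia_i\ge\lambda_1(G)^2+1$, then $G$ has a decomposition with $\lambda_1(G_i)^2\le a_i$ for all $i$.*

*Proof.* We use induction on $k$. The case $k=1$ is trivial, and $k=2$ follows from Theorem 2. Let $k\ge3$. If all the $a_i$ are equal, apply Theorem 1. Otherwise let $a_1$ be the smallest. Then $S=\sum_ia_i-1\ge3a_1$. Extract $G_1$ by Theorem 3 and apply the induction hypothesis to the remainder. □

## 7 Conclusion and Perspectives

For every positive integer $s$ and every $\lambda\ge1$, we have shown that among graphs of spectral radius at most $\sqrt s$, the star $K_{1,s}$ needs the most parts of spectral radius at most $\lambda$.

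Two questions remain open. First, our proof of Theorem 4 minimizes a potential, and we do not know how to find such a coloring in polynomial time. An efficient halving procedure would remove the extra part from the algorithm in Theorem 1.

Second, we do not know whether $\sum_ia_i\ge\lambda_1(G)^2$ suffices in Corollary 2. By Theorems 3 and 4, it would be enough to settle the case of two thresholds with $a_1<a_2<2a_1$.
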